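# Cutting the Chase Short

Claude

*Autonomous unpublished manuscript*

### A Simple Termination Proof for a Repaired CutSat Calculus

**Abstract** The termination theorem of Jovanović and de Moura for the CutSat calculus is known to be false as printed. We give a short proof of a corrected version. A trimmed calculus is sound, terminating and complete for all finite sets of linear integer inequalities and divisibility constraints, provided that the search on variables bounded from one side only is cut off and no core is resolved twice. The same argument shows that a two-layered derivation in the original calculus, with finitely many slack introductions, can diverge only by repeating one of three kinds of step.

## 1 Introduction

Many decision procedures alternate between proposing a solution and deducing why it fails. Gomory's algorithm [5] answers a fractional point with a cutting plane, and a conflict-driven SAT solver [11] answers a failed assignment with a learned clause. The CutSat calculus of Jovanović and de Moura [6] joins the two. It searches over integer bounds and explains conflicts by cutting planes. For unbounded variables it applies Cooper's quantifier elimination [4] to small sets of constraints, called conflicting cores.

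The delicate point is termination. Given $x\ge y+1$ and $y\ge x$, a search can raise the lower bounds of $x$ and $y$ in turn forever. The main theorem of [6], Theorem 4, asserts that a *two-layered* strategy excludes all infinite derivations. Bromberger, Sturm and Weidenbach [2,3] refuted this, so the printed statement cannot be proved. Their calculus CutSat++ is sound, terminating and complete, and it is the closest earlier work. It adds a third type of core, splits the rule for combining divisibility constraints in two, and confines conflict analysis to bounded variables through a dedicated strategy.

In this paper we obtain the same three guarantees, for the same inputs, with a smaller calculus and a short proof (Theorems 1–3). The strategy must apply a cutoff to variables bounded from one side only, and must resolve each core at most once. The features sought in [6] remain: there are no a priori bounds and no disjunctions, decisions follow no fixed order, and learned inequalities may be forgotten. The argument also proves termination for the original rules, once slack introductions and three kinds of step are limited to finitely many uses (Theorem 4). Each of the three kinds can cause divergence by itself.

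The proof rests on three lemmas.

- An induction on the trail explains both rounded bounds and violated divisibility constraints. It replaces the seven-rule tightening system and the separate derivation for divisibility used in [2,6].
- An infinite search converges to an infinite trail, which the cutoff forbids. This needs no weight function, and it does not matter which constraints take part in conflicts.
- A core may contain any number of divisibility constraints, and one substitution resolves it. Divisibility constraints are therefore never combined or propagated. A resolvent is never rewritten, so it plainly keeps blocking its core.

Other approaches reach termination by first making the problem bounded, through a priori estimates [13] or a change of variables [1]. We stay with the approach of [6], from which we take the search rules, the idea behind tightening, and the counting of cores from the top variable down. Cores without inequalities, and the explicit restriction to maximal variables, come from [2]. Our substitution is Cooper's, with a bounded variable in place of a disjunction, as in [6,9,14]. Assigning variables in order and resolving on failure follows [8], and selecting a lower bound by the current assignment is also used in model-based projection [7]. The observation that a backjump makes progress by turning a decision into an implied entry is standard for SAT [10,12].

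## 2 Preliminaries

Variables range over $\mathbb Z$, and $p,q,r,s$ are linear polynomials with integer coefficients. A *constraint* is an inequality $p\le0$ or a divisibility constraint $d\mid p$ with *modulus* $d\ge1$. A *problem* is a finite set $C$ of constraints. We write $C\models\varphi$ if $\varphi$ holds in all integer solutions of $C$.

A *literal* $\ell$ is a variable $x$ or its negative $-x$. Every polynomial has a unique form
$$p=c+a_1\ell_1+\dots+a_n\ell_n$$
with all $a_i>0$ and with literals on distinct variables. We say that these literals *occur* in $p$. Thus $-x$ occurs in $1-2x$, but the literal $x$ does not.

A *guard* for $\ell$ is an inequality $b-\ell\le0$ with $b\in\mathbb Z$. A variable is *bounded* in $C$ if $C$ contains guards for both of its literals, and *unbounded* otherwise.

## 3 The Abstract Search Procedure

A *bound* on $\ell$ has the form $\ell\ge b$ with $b\in\mathbb Z$. For a sequence $M$ of bounds, let $\mathsf{lower}(\ell,M)$ be the greatest bound on $\ell$ in $M$, or $-\infty$ if there is none. With $p$ as above, put
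$$\mathsf{upper}(\ell,M)=-\mathsf{lower}(-\ell,M),\qquad \mathsf{lower}(p,M)=c+\sum_i a_i\,\mathsf{lower}(\ell_i,M).$$

**Definition 1 (Trail)** A *trail* is a finite sequence of bounds, each marked as *decided* or *implied*. Every entry $\ell\ge b$, with $M'$ the part before it, must satisfy
$$\mathsf{lower}(\ell,M')<b\le\mathsf{upper}(\ell,M'),$$
with equality on the right if it is decided. The trail is *well-formed* for $C$ if every implied entry also carries a polynomial $q$, free of the variable of $\ell$, such that $C\models\ell\ge q$ and $\mathsf{lower}(q,M')\ge b$. We then write the entry as $\ell\ge_q b$.

The justification $\ell\ge q$ is what [6] calls a tightly-propagating inequality. A trail describes a nonempty box, and $\mathsf{lower}(p,M)$ is the infimum of $p$ on that box. Hence $\mathsf{lower}(p+q,M)\ge\mathsf{lower}(p,M)+\mathsf{lower}(q,M)$.

A variable is *fixed* if its lower and upper bounds agree. In particular, a decision fixes its variable. We write $\upsilon[M]$ for the assignment of the fixed variables. If all variables of $p$ are fixed, we call $p$ fixed and denote its value by $\mathsf{val}(p,M)$.

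Let $M=[M',\gamma]$ be well-formed for $C$. If $\gamma$ is $\ell\ge_q b$ and $\ell$ occurs in $p$ with coefficient $a$, write $p=a\ell+r$ and define $\mathsf{resolve}(\gamma,p)=aq+r$. In all other cases let $\mathsf{resolve}(\gamma,p)=p$. Call $\gamma$ *critical* for $p$ if it is a decision whose literal occurs in $p$. Then $p'=\mathsf{resolve}(\gamma,p)$ satisfies
$$C\models p'\le p,\qquad\text{and}\qquad \mathsf{lower}(p',M')\ge\mathsf{lower}(p,M)\ \text{ unless $\gamma$ is critical for $p$.}\tag{1}$$
The first claim follows from $C\models \ell\ge q$. For the second, removing $\gamma$ has no effect if its literal does not occur in $p$. Otherwise $\mathsf{lower}(aq+r,M')\ge ab+\mathsf{lower}(r,M')=\mathsf{lower}(p,M)$.

### 3.1 Deriving tight inequalities

**Lemma 1** *Let $M$ be well-formed for $C$, let $a\ge1$ be an integer, and let $\mathsf{lower}(p,M)$ be finite. One can compute a polynomial $s$, fixed in $M$, such that*
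$$C\models s\le\lceil p/a\rceil\qquad\text{and}\qquad\mathsf{val}(s,M)\ge\lceil\mathsf{lower}(p,M)/a\rceil .$$

*Proof* We use induction on the length of $M$. If $M$ is empty, then $p$ is constant and we take $s=\lceil p/a\rceil$. Now let $M=[M',\gamma]$. If $\gamma$ is not critical for $p$, then by (1) the polynomial obtained for $\mathsf{resolve}(\gamma,p)$ and $M'$ will do.

Otherwise $\gamma$ is a decision $\ell\ge b$, and $\ell$ has a coefficient $c>0$ in $p$. Put $h=\lceil c/a\rceil$ and $p'=p-ah\ell$. The literal $\ell$ does not occur in $p'$, and $M$ fixes it at $b$. So
$$\mathsf{lower}(p',M')=\mathsf{lower}(p',M)=\mathsf{lower}(p,M)-ahb .$$
Let $s'$ be the polynomial obtained for $p'$ and $M'$. Since $\lceil p/a\rceil=\lceil p'/a\rceil+h\ell$, the polynomial $s=s'+h\ell$ has both properties. ∎

*Inequalities.* Let $J$ be $p-a\ell\le0$, where $a>0$ and $p$ is free of the variable of $\ell$. We say that $J$ *improves* $\ell$ in $M$ if $b=\lceil\mathsf{lower}(p,M)/a\rceil$ is finite and
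$$\mathsf{lower}(\ell,M)<b\le\mathsf{upper}(\ell,M).$$
If also $C\models J$, Lemma 1 gives $C\models\ell\ge\lceil p/a\rceil\ge s$ and $\mathsf{val}(s,M)\ge b$. The variable of $\ell$ is not fixed, so $s$ does not contain it. Thus $[M,\ell\ge_s b]$ is well-formed. We denote the new entry by $\mathsf{tight}(J,\ell,M)$. Any other justification allowed by Definition 1 may be used in place of $s$.

*Divisibility constraints.* Let $(d\mid p)\in C$, with $p$ fixed and $d\nmid\mathsf{val}(p,M)$. Take $s$ from Lemma 1 with $a=d$, and put $\mathsf{cut}(d,p,M)=ds-p$. Since $C$ makes $p/d$ an integer, $C\models ds-p\le0$. This inequality is false in $M$, because
$$\mathsf{val}(ds-p,M)\ge d\lceil\mathsf{val}(p,M)/d\rceil-\mathsf{val}(p,M)>0 .$$

*Example 1* Let $M$ consist of the implied bound $x\ge_0 0$ and the decision $-x\ge0$. The inequality $1-x-2y\le0$ improves $y$ to $y\ge1$. With $a=2$, the induction passes from $1-x$ to $1+x$ and then to $1$. It returns the justification $y\ge1-x$, which cuts off the rational point $x=0$, $y=\frac12$.

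### 3.2 Main procedure

A *search state* $S=\langle M,C,L\rangle$ consists of a trail, a problem, and a finite set $L$ of learned inequalities. A *conflict state* $S\vdash J$ has an inequality $J$ in addition. The *final states* are $\mathsf{unsat}$ and $\langle\upsilon,\mathsf{sat}\rangle$. A derivation for $C_0$ starts in $\langle[\,],C_0,\emptyset\rangle$. The Sat rule tests a *candidate* assignment. One candidate is $\upsilon[M]$, and Section 4 adds others.

*Search rules.* These apply to $S=\langle M,C,L\rangle$.

| Rule | Result | Condition |
|---|---|---|
| Decide | $\langle[M,\ell\ge b],C,L\rangle$ | $\mathsf{lower}(\ell,M)<b=\mathsf{upper}(\ell,M)<\infty$ |
| Propagate | $\langle[M,\mathsf{tight}(J,\ell,M)],C,L\rangle$ | $J\in C\cup L$ improves $\ell$ in $M$ |
| Conflict | $S\vdash p\le0$ | $(p\le0)\in C\cup L$ and $\mathsf{lower}(p,M)>0$ |
| Conflict-Div | $S\vdash\mathsf{cut}(d,p,M)\le0$ | $(d\mid p)\in C$, $p$ is fixed, $d\nmid\mathsf{val}(p,M)$ |
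| Forget | $\langle M,C,L\setminus\{J\}\rangle$ | $J\in L$ |
| Sat | $\langle\upsilon,\mathsf{sat}\rangle$ | the candidate $\upsilon$ satisfies $C$ |

*Conflict analysis rules.* These apply to $\langle M,C,L\rangle\vdash J$, where $J$ is $p\le0$. Our Resolve includes the Skip-Decision rule of [6].

| Rule | Result | Condition |
|---|---|---|
| Resolve | $\langle M',C,L\rangle\vdash p'\le0$ | $M=[M',\gamma]$, $p'=\mathsf{resolve}(\gamma,p)$, $\mathsf{lower}(p',M')>0$ |
| Backjump | $\langle[M',\mathsf{tight}(J,\ell,M')],C,L\rangle$ | $M=[M',\gamma,M'']$, $\gamma$ is decided, $J$ improves $\ell$ in $M'$ |
| Learn | $\langle M,C,L\cup\{J\}\rangle\vdash J$ | $J\notin L$ |
| Unsat | $\mathsf{unsat}$ | $p$ is a positive constant |

The rules maintain the following invariant.

> **(I)** The trail $M$ is well-formed for $C$, and $C$ implies every member of $L$. In a conflict state, also $C\models p\le0$ and $\mathsf{lower}(p,M)>0$.

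For Propagate, Backjump and Conflict-Div this was shown in Section 3.1. For Resolve it follows from (1) and the side condition. For the other rules it is immediate.

### 3.3 Relevant bounds

Limiting Propagate is not enough for termination, because Backjump can do the same work. The next example is a variant of Examples 1 and 3 of [2].

*Example 2* Take the guards $-x\le0$, $-y\le0$, $-z\le0$ together with
$$J_1:\ y+z+1-x\le0,\qquad J_2:\ x+z-y\le0 .$$
First propagate the guards. Whenever $x$ and $y$ both have lower bound $i$, decide $x\le i$, apply Conflict to $J_1$, and backjump to $x\ge i+1$. Then decide $y\le i$, apply Conflict to $J_2$, and backjump to $y\ge i+1$. This repeats forever.

We therefore apply one cutoff to both rules. Fix any integer $\mathsf{Max}\ge1$. A literal $\ell$ is *open* in $M$ if $\mathsf{upper}(\ell,M)$ is finite or $M$ contains fewer than $\mathsf{Max}$ bounds on $\ell$.

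A *move* takes a trail $M$ to a trail $[M',\gamma]$, where the literal of $\gamma$ is open in $M'$, and either

- $M'=M$, or
- $\gamma$ is implied, and $M'$ is a prefix of $M$ whose next entry in $M$ is a decision.

**Lemma 2** *Over a finite set of variables there is no infinite sequence of moves.*

*Proof* Suppose that $M_0,M_1,\dots$ is such a sequence. We show by induction on $n$ that, from some point on, the trails share a prefix of length $n$. This is trivial for $n=0$. Once the first $n$ entries have settled, every move writes at a position beyond $n$. After one more move, position $n+1$ is therefore always occupied. Its entry can then change only from a decision to an implied bound, and so at most once.

The settled entries form an infinite sequence $N$ whose finite prefixes are trails. Beyond the length of $M_0$, each entry was written by a move, so its literal is open in the part before it. Some literal $\ell$ has infinitely many bounds in $N$. Since $\ell$ is still open after $\mathsf{Max}$ of them, it has a finite upper bound $u$ in some prefix of $N$. Its later bounds then form an infinite, strictly increasing sequence of integers not exceeding $u$, which is impossible. ∎

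## 4 Strong Conflict Resolution

The cutoff may stop the search before the unbounded variables have values. We now either find values for them or derive constraints that explain the failure.

Let $U$ be any set of input variables that contains all the unbounded ones. Fix a total order $\prec$ in which the members of $U$ come last. Fresh variables will be bounded, will stay outside $U$, and will be placed first in the order. Let $C_x$ be the set of constraints in $C$ whose greatest variable is $x$. Learned inequalities are kept in $L$ and play no part here.

### 4.1 Eliminating conflicting cores

The members of $C_x$ are *lower constraints* $p-ax\le0$, *upper constraints* $bx+q\le0$, and divisibility constraints $d\mid cx+r$. Here $a,b>0$, and $p,q,r$ contain only variables below $x$.

**Definition 2 (Core)** A *core* for $x\in U$ is a set $D\subseteq C_x$ that contains either exactly one lower constraint or no inequality at all. A subset of $C_x$ is *conflicting* under an assignment $\upsilon$ if $\upsilon$ assigns its variables other than $x$, and with these values no integer $x$ satisfies it.

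For a core $D$, let $m$ be the least common multiple of its moduli, with $m=1$ if it has none. Let $p-ax\le0$ be its lower constraint, or put $a=1$ and $p=0$ if it has none. The *resolvent* $\mathsf{cooper}(D)$ results from substituting $p+k$ for $ax$, with $k$ fresh:
$$\begin{aligned}
&0\le k\le am-1,\qquad a\mid p+k,\\
&b(p+k)+aq\le0&&\text{for each }(bx+q\le0)\in D,\\
&ad\mid c(p+k)+ar&&\text{for each }(d\mid cx+r)\in D.
\end{aligned}$$
It contains both guards for $k$, and all its variables are below $x$.

**Lemma 3** *Let $x\in U$.*

1. *If $C_x$ is conflicting under $\upsilon$, then so is some core for $x$.*
2. *For every core $D$ for $x$, the formulas $\exists x.\,D$ and $\exists k.\,\mathsf{cooper}(D)$ are equivalent.*

*Proof* (1) If $C_x$ has lower constraints, keep one with the greatest value of $p/a$ under $\upsilon$ and drop the other lower constraints. This does not change the set of solutions for $x$. If $C_x$ has none, keep only the divisibility constraints. They are conflicting, since a solution, decreased by a large common multiple of the moduli, would satisfy the upper constraints too.

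(2) If $k$ satisfies the resolvent, then $x=(p+k)/a$ is an integer satisfying $D$. Conversely, let $D$ have a solution. Then it has one with $ax\ge p$: either $D$ demands this, or $D$ has no inequalities and we can add a multiple of $m$. Take the least such $x$. Since $x-m$ still satisfies the upper and divisibility constraints, we must have $a(x-m)<p$. Hence $k=ax-p$ lies between $0$ and $am-1$, and it satisfies the resolvent. ∎

*Completions.* Suppose that $M$ fixes all variables outside $U$, and that their values satisfy every constraint of $C$ that has no variable in $U$. Start from these values and visit the variables $x\in U$ in increasing order. Give $x$ any value that satisfies $C_x$, and stop if there is none. We call the resulting assignment a *completion*, and we admit completions as candidates.

A completion that does not stop early satisfies $C$. One that stops at $x$ satisfies every constraint of $C$ whose variables are all below $x$, and $C_x$ is conflicting under it.

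Completions are computable. Let $m$ be the least common multiple of the moduli in $C_x$. It suffices to try the $m$ least integers that satisfy the lower constraints or, if there are none, any $m$ consecutive integers that satisfy the upper constraints.

The last rule of the calculus is a search rule.

| Rule | Result | Condition |
|---|---|---|
| Resolve-Cooper | $\langle M,C\cup\mathsf{cooper}(D),L\rangle$ | $D$ is a core, conflicting under a candidate |

**Theorem 1 (Soundness)** *If a derivation for $C_0$ reaches $\langle\upsilon,\mathsf{sat}\rangle$, then $\upsilon$ satisfies $C_0$. If it reaches $\mathsf{unsat}$, then $C_0$ has no solution.*

*Proof* Only Resolve-Cooper changes $C$. It enlarges $C$, so (I) is preserved and $C_0\subseteq C$ throughout. This gives the first claim. By Lemma 3(2), every solution of $C$ extends to the fresh variable, so $C$ is satisfiable whenever $C_0$ is. When Unsat applies, (I) shows that $C$ is unsatisfiable. ∎

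**Definition 3 (Safe strategy)** A strategy is *safe* if

1. Propagate and Backjump append a bound on $\ell$ only to a trail in which $\ell$ is open;
2. Decide appends a bound on $\ell$ only to a trail in which $-\ell$ is open;
3. Resolve-Cooper is applied at most once to each core.

Conditions 1 and 2 do not restrict a variable that has both bounds on the trail. Condition 2 ensures that a decision can be reversed, and it is needed only for completeness. No rule has priority over another.

**Theorem 2 (Termination)** *For every problem $C_0$, every derivation that uses a safe strategy is finite.*

*Proof* Suppose that Resolve-Cooper is applied infinitely often. Since $U$ is finite, there is a greatest $x\in U$ for which it is applied infinitely often. A resolvent for $y$ contains only variables below $y$, so $C_x$ stops growing after the last application to a variable above $x$. There are thus only finitely many cores for $x$, contrary to condition 3.

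An infinite derivation therefore has a tail without Resolve-Cooper, over a finite set of variables. Each conflict phase is finite, because Resolve shortens the trail and Learn cannot be applied twice in a row. Each run of Forget steps is finite, because it shrinks $L$. So the tail contains infinitely many Decide steps, Propagate steps, or conflict phases ending in Backjump. Each of these acts on the trail as a move: a decided literal has a finite upper bound and so is open, and condition 1 covers the other two cases. This contradicts Lemma 2. ∎

It remains to show that the restrictions never block the procedure.

**Theorem 3 (Completeness)** *A derivation for $C_0$ that uses a safe strategy can be extended by a safe step unless it has reached a final state. Hence every maximal safe derivation ends with a solution if $C_0$ has one, and in $\mathsf{unsat}$ otherwise.*

*Proof* Consider first a conflict state $\langle M,C,L\rangle\vdash p\le0$. By (I), $\mathsf{lower}(p,M)>0$. If $M$ is empty, then $p$ is a positive constant and Unsat applies. So let $M=[M',\gamma]$, and suppose that Resolve does not apply. By (1), $\gamma$ is a critical decision $\ell\ge b$. Write $p=a\ell+r$, where $a>0$ is the coefficient of $\ell$. The inequalities $\mathsf{lower}(p,M)>0\ge\mathsf{lower}(p,M')$ then give
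$$\mathsf{lower}(-\ell,M')=-b<\frac{\mathsf{lower}(r,M')}{a}\le-\mathsf{lower}(\ell,M')=\mathsf{upper}(-\ell,M').$$
Rounding the fraction up preserves both inequalities, so $p\le0$ improves $-\ell$ in $M'$. By condition 2, applied when $\gamma$ was decided, $-\ell$ is open in $M'$. Thus Backjump is a safe step.

Now consider a search state. Every variable outside $U$ has both guards in $C$. We take the first of the following cases that applies.

- *Some literal $\ell$ of a variable outside $U$ has no bound.* Then $\ell$ is open. Its guard $b-\ell\le0$ allows Propagate if $b\le\mathsf{upper}(\ell,M)$, and Conflict otherwise.
- *Some variable outside $U$ is not fixed.* It has both bounds, so Decide is a safe step.
- *Some constraint of $C$ with no variable in $U$ is violated.* Then Conflict or Conflict-Div applies.
- *Otherwise,* compute a completion $\upsilon$. If it does not stop early, Sat applies. If it stops at $x$, Lemma 3(1) gives a core $D$ for $x$ that is conflicting under $\upsilon$. Had $D$ been resolved before, its resolvent would still be in $C$. The variables of that resolvent are all below $x$, so $\upsilon$ would satisfy it, and by Lemma 3(2) $D$ would not be conflicting. Thus Resolve-Cooper is a safe step.

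The second assertion now follows from Theorems 1 and 2. ∎

All the steps in this proof are computable, so the calculus is a decision procedure.

*Example 3* Return to Example 2, with $z\prec y\prec x$ and the empty trail. A completion sets $z=y=0$ and stops at $x$. The core $\{J_1,J_2\}$ yields $k=0$ and $2z+k+1\le0$, omitting a constraint of modulus $1$. Once $k$ is fixed, the next completion stops at $z$. Its core yields $k'=0$ and $2k'+k+1\le0$. After $k'\ge0$ is propagated, conflict analysis reduces this inequality to $1\le0$.

### 4.2 The original calculus

Theorem 4 of [6] claims termination whenever $U$ contains all unbounded variables and the strategy is *two-layered*. This means that guards are propagated first, propagated bounds are $\delta$-relevant, resolvents are never forgotten, and a conflict is raised only if Resolve-Cooper does not apply. Of $\delta$-relevance we need only one consequence of its definition: the literal of a $\delta$-relevant bound is open.

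Example 2 refutes the claim. A conflicting core in [6] consists of a lower constraint, an upper constraint and at most one divisibility constraint on some variable, with all their other variables fixed. In the example only $J_1$ and $J_2$ can serve as upper constraints. Each has three variables, and at most one variable is ever fixed. So no conflicting core arises, and the infinite derivation is two-layered.

For termination, the rules of [6] differ from ours as follows.

- Propagate-Div appends an implied bound to the trail, Conflict-Div starts a conflict phase under a different condition, and Unsat-Div ends the derivation.
- Forget may delete any implied constraint.
- Solve-Div replaces two distinct divisibility constraints containing $x$ by one with $x$ and one without. It adds no variables.
- Resolve-Cooper eliminates some $x\in U$ from a core, adding constraints on the other variables of the core and on a fresh least variable outside $U$. The core may contain learned inequalities, and $x$ need not be its greatest variable.
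- Slack-Intro creates an unbounded variable, and so changes $U$ and $\prec$. Termination is claimed in [6] only if changes to the order eventually stop. We accordingly assume finitely many uses of this rule.

**Theorem 4 (Termination of CutSat, corrected)** *A two-layered derivation in the calculus of [6] is finite if it applies Slack-Intro finitely often and has only finitely many steps of the following kinds:*

- *(a) Backjump appends a bound that is not $\delta$-relevant for the prefix it keeps;*
- *(b) Solve-Div or Resolve-Cooper eliminates a variable that is not the greatest in its premises;*
- *(c) Resolve-Cooper uses a core that was used before or contains a learned inequality.*

*Proof* Suppose the derivation is infinite, and pass to a tail without Slack-Intro and without these steps. Let $C_x$ be the set of non-learned constraints with greatest variable $x$. A *step at $x$* is an application of Solve-Div or Resolve-Cooper that eliminates $x$.

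Assume that the steps at variables above $x$ have ended. Then each Solve-Div step at $x$ lowers the number of divisibility constraints in $C_x$, and no step raises it, so these steps end too. Afterwards $C_x$ can only shrink, which leaves finitely many cores, each used at most once. Hence the steps at $x$ end.

By descending induction through $U$, Resolve-Cooper is applied finitely often. The set of variables is therefore finite, and continuing the induction through the remaining variables shows the same for Solve-Div. The second paragraph of the proof of Theorem 2 now applies, with Propagate-Div counted as Propagate and with Forget shrinking the whole constraint set. ∎

None of (a)–(c) can be omitted from the list. Example 2 diverges through (a) alone, and Example 2 of [2] through (b) alone. The following example diverges through (c) alone.

*Example 4* Let $C=\{-2x\le0,\ x-1\le0,\ 3\mid2x+2\}$ and $U=\{x\}$. This set is a conflicting core, and its resolvent in [6] is
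$$0\le k\le5,\qquad k-2\le0,\qquad 2\mid k,\qquad 6\mid2k+4 .$$
The rule of [6] remains applicable as long as no variable below $x$ has a conflicting core. Here $k=0$ satisfies the first divisibility constraint and $k=1$ the second, and both values satisfy the inequalities. So $k$ has no conflicting core with a single divisibility constraint. We can therefore alternate forever between propagating guards and resolving the same core.

## 5 Conclusion

We proved that a repaired CutSat calculus decides every problem under any safe strategy. Termination comes down to two facts: resolvents move down the variable order, and an infinite search has an infinite limit trail. The same facts give a corrected termination theorem for the original rules. Completeness is proved only for our calculus, since it relies on completions and on the larger cores. These cores can produce larger resolvents than those of [2,6], and we have not studied their effect on running time.

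## References

1. M. Bromberger. A reduction from unbounded linear mixed arithmetic problems into bounded problems. In *IJCAR*, 2018.
2. M. Bromberger, T. Sturm, and C. Weidenbach. Linear integer arithmetic revisited. In *CADE-25*, LNAI 9195, pages 623–637, 2015. Example numbers refer to arXiv:1503.02948.
3. M. Bromberger, T. Sturm, and C. Weidenbach. A complete and terminating approach to linear integer solving. *Journal of Symbolic Computation*, 100:102–136, 2020.
4. D. C. Cooper. Theorem proving in arithmetic without multiplication. *Machine Intelligence*, 7:91–99, 1972.
5. R. E. Gomory. Outline of an algorithm for integer solutions to linear programs. *Bulletin of the American Mathematical Society*, 64(5):275–278, 1958.
6. D. Jovanović and L. de Moura. Cutting to the chase: Solving linear integer arithmetic. *Journal of Automated Reasoning*, 51(1):79–108, 2013.
7. A. Komuravelli, A. Gurfinkel, and S. Chaki. SMT-based model checking for recursive programs. In *CAV*, 2014. Extended version: arXiv:1405.4028.
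8. K. Korovin, N. Tsiskaridze, and A. Voronkov. Conflict resolution. In *CP*, 2009.
9. A. Lasaruk and T. Sturm. Weak quantifier elimination for the full linear theory of the integers. *Applicable Algebra in Engineering, Communication and Computing*, 18:545–574, 2007.
10. F. Marić and P. Janičić. Formalization of abstract state transition systems for SAT. *Logical Methods in Computer Science*, 7(3), 2011.
11. J. P. Marques Silva and K. A. Sakallah. GRASP – a new search algorithm for satisfiability. In *ICCAD*, 1996.
12. R. Nieuwenhuis, A. Oliveras, and C. Tinelli. Solving SAT and SAT modulo theories. *Journal of the ACM*, 53(6):937–977, 2006.
13. C. H. Papadimitriou. On the complexity of integer programming. *Journal of the ACM*, 28(4):765–768, 1981.
14. V. Weispfenning. The complexity of almost linear diophantine problems. *Journal of Symbolic Computation*, 10(5):395–403, 1990.
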